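# Limits to phase coherence of uncoupled phase oscillators receiving common Poisson impulses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Common random impulses draw uncoupled oscillators together, and independent noise drives them apart. We determine, up to absolute constant factors, the best stationary coherence that any phase response curve can produce. The setting is the phase model of identical oscillators with additive white noise and Poisson impulses whose mean interval is at least two periods. Let $\sigma$ be the noise amplitude per mean interval. Over all response curves with peak-to-peak amplitude at most $w\le1$ cycles, the least mean-square phase difference is of order $\min\{1,\sigma^2+\sigma(1-w)^2/w\}$. The lower bound uses no averaging approximation and allows discontinuous, nonmonotonic and noise-adapted responses. Sinusoids and smoothed sawtooth curves attain it.

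## I. INTRODUCTION

Identical limit-cycle oscillators can synchronize without any coupling when they share a random input [1–3]. For impulsive input, the outcome is governed by the phase response curve (PRC) $G$, the phase shift caused by an impulse at a given phase. Independent noise makes the synchrony imperfect. Arai and Nakao [4] obtained the stationary distribution $U(\xi)$ of the phase difference from an averaged Frobenius-Perron equation. They found power-law peaks whose slope depends on the impulses, whereas weak Gaussian drive gives the slope $-2$ [2,5]. A steeper tail would mean rarer losses of synchrony. This raises the question of how much coherence can be gained by choosing the PRC well.

Earlier work on optimal PRCs has concentrated on the Lyapunov exponent. Abouzeid and Ermentrout [6] treated weak Gaussian drive. Hata, Arai, Galán and Nakao [7] treated rare Poisson impulses under amplitude and smoothness constraints, and found numerically that the optimum changes from a sinusoid to a sawtooth as the amplitude grows. For weak Gaussian drive, $U$ is known in closed form [5], and particular PRCs have been compared in this way [8]. Power laws near the synchronized state have been explained by random multiplicative processes [9]. They have also been proved for classes of smooth stochastic flows and random circle endomorphisms without independent noise [10,11].

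These approaches do not give a bound over all PRCs. For one fixed smooth PRC, the multiplicative picture and the inequality $\int_0^1|1+G'|\,d\phi\ge1$ do suggest a slope no steeper than $-2$. But a PRC may have jumps, or structure on the scale of the noise, and then linearization says little.

In this paper, we prove a lower bound on the synchronization error that is uniform over all PRCs of a given amplitude, and we show that its order is attained. We assume that the mean impulse interval is at least two periods; the simulations in [4] use ten. In a suitable coordinate the phase difference is a martingale, so the flux that noise generates near synchrony must also pass through large separations. A sumset inequality then shows that fine structure in the PRC cannot reduce the order of the resulting error.

## II. THEORY

### A. Phase model and statement of the bounds

We measure phase in cycles and time in units of the mean impulse interval. The phases $\phi_1,\phi_2\in\mathbb R$ obey

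$$
d\phi_i=\Omega\,dt+\sigma\,dW_i+G(\phi_i(t-),\mathbf c)\,dN,\qquad \Omega\ge2,\quad\sigma>0. \tag{1}
$$

Here $W_1,W_2$ are independent Wiener processes, $N$ is an independent Poisson process of unit rate, and the marks $\mathbf c$ of successive impulses are independent and identically distributed. Sampled just before the impulses, Eq. (1) is the random phase map of [4], with $\Omega=\omega\tau_P$ and $\sigma^2=\epsilon^2\tau_P$.

The PRC is jointly measurable and 1-periodic in $\phi$. We say that it has *amplitude at most* $w\in(0,1]$ if

$$
|G(\phi,\mathbf c)-G(\phi',\mathbf c)|\le w\quad\text{for all }\phi,\phi',\mathbf c .
$$

Subtracting an integer that depends on $\mathbf c$, we may take $G$ bounded. Every measurable circle map, including type-0 resetting, can be represented with $w=1$. We write

$$
g=1-w,\qquad s^2=\mathbb E_{\mathbf c}\operatorname{Var}_\phi G\le w^2/4,
$$

where the variance is taken over a uniform phase.

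With positive probability no impulse arrives in a unit of time, so the process on the torus satisfies Doeblin's condition. It therefore converges to a unique stationary law. Let $\langle\cdot\rangle$ and $\mathbb P$ denote expectation and probability under this law, together with a fresh independent mark. The notation $\langle X;\mathcal D\rangle$ restricts the expectation to an event $\mathcal D$.

Put $\xi=\phi_1-\phi_2$, let $U$ be its stationary density modulo 1, and let $\|\xi\|$ be the distance from $\xi$ to the nearest integer. The synchronization error is

$$
\mathcal E=\langle\|\xi\|^2\rangle .
$$

Throughout, $C$ is a positive absolute constant that may change from line to line.

**Theorem 1.** *Let $\Omega\ge2$, $\sigma>0$ and $0<w\le1$, and set*

$$
M=\min\Big\{1,\ \sigma^2+\sigma\frac{(1-w)^2}{w}\Big\}.
$$

*(a) Every PRC of amplitude at most $w$, with any distribution of marks, has $\mathcal E\ge M/C$. If $w\le1/2$, then also $\mathcal E\ge C^{-1}\min\{1,\sigma/s\}$.*

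*(b) There is a smooth PRC of amplitude at most $w$, with a single mark and $1+G'\ge0$, for which $\mathcal E\le CM$.*

Part (a) comes from a comparison between the time spent near synchrony and the time spent in large excursions.

**Theorem 2.** *There is an absolute constant $\delta_1\in(0,1/8]$ with the following property. Let $\Omega\ge2$, let the PRC have amplitude at most $w<1$, and suppose that $\sigma\le\delta_1g^2$. Put*

$$
\eta=\min\{\delta_1g^2,\ \sigma\max(1,g/s)\},\qquad p=\mathbb P(\|\xi\|\ge g/100).
$$

*Then for $0<R\le g/2$,*

$$
\mathbb P(\|\xi\|\le R)\le\frac{Cp}{\eta}\Big(1+\frac{R}{(g^2\eta)^{1/3}}\Big). \tag{2}
$$

For example, let $w=1/2$ and let $\sigma$ be small. A pair that is within $\sigma^{1/3}$ of synchrony half of the time must then spend a fraction at least $\sigma/C$ of the time at a separation of order one.

### B. Motion between impulses

A stationary state is obtained from a post-impulse state $(\phi_1^+,\phi_2^+)$ by free motion for an independent exponential time $\tau$ of mean one. The post-impulse state has the law of a stationary state that has just received an impulse. In particular,

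$$
\xi=\xi^++y,\qquad y=\sigma(W_1-W_2)(\tau), \tag{3}
$$

where $y$ is independent of the post-impulse state and has density $e^{-|y|/\sigma}/(2\sigma)$. Let $L_\sigma$ be this density wrapped onto the circle.

For a bounded periodic function $u$, define $\operatorname{osc}u=\sup u-\inf u$ and

$$
Qu(\phi)=\mathbb E\,u\big(\phi+\Omega\tau+\sigma W_1(\tau)\big).
$$

**Lemma 1.** *(a) The displacement $\Omega\tau+\sigma W_1(\tau)$ modulo 1 has density at most $3/2$, and*

$$
\operatorname{osc}Qu\le\frac1\Omega\int_0^1|u|,\qquad
\operatorname{osc}Qu\le\frac{\operatorname{osc}u}{2\Omega},\qquad
|(Qu)'|\le\frac{\operatorname{osc}u}{\Omega}. \tag{4}
$$

*(b) Every nonnegative measurable function $u$ on the torus satisfies*

$$
\langle u(\phi_2,\xi)\rangle\ge0.3\iint u(\phi,\xi)\,U(\xi)\,d\phi\,d\xi .
$$

*Proof.* (a) On the line, the displacement has a two-sided exponential density with maximum $(\Omega^2+2\sigma^2)^{-1/2}\le1/\Omega$. The wrapped density therefore has total variation at most $2/\Omega$, oscillation at most $1/\Omega$, and mean one. This gives the bound $3/2$ and the first inequality. The other two follow after subtracting from $u$ the midpoint of its range.

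(b) Condition on the post-impulse state and on $y$. We have

$$
\phi_2=\phi_2^+-y/2+X,\qquad X=\Omega\tau+\tfrac{\sigma}{2}(W_1+W_2)(\tau), \tag{5}
$$

and the process $W_1+W_2$ is independent of $(\tau,y)$. The conditional density of $\tau$ is proportional to $\tau^{-1/2}\exp[-\tau-y^2/(4\sigma^2\tau)]$. Its Laplace transform is

$$
(1+z)^{-1/2}\exp\big[-|y|(\sqrt{1+z}-1)/\sigma\big].
$$

Thus $\tau$ is conditionally the sum of a gamma variable $S$ of shape $1/2$ and an independent inverse Gaussian variable.

The part of $X$ accumulated during the time $S$ has characteristic function

$$
(1-i\Omega k+\sigma^2k^2/4)^{-1/2}=(1-ib_+k)^{-1/2}(1+ib_-k)^{-1/2},
$$

with $b_+\ge\Omega$ and $b_->0$. Hence $X$ has an independent summand distributed as $b_+S$. This summand has a decreasing density on $(0,\infty)$, so its wrapped density is at least $\Pr(b_+S>1)\ge\Pr(S>1/2)>0.3$. Convolution with the other summands preserves the bound. ∎

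The next lemma describes the possible shapes of $U$ when the amplitude is unrestricted. For a probability measure $\mu$ on the circle, let $\check\mu$ be its reflection. A *mixture of autocorrelations* is a measure $\int\mu*\check\mu\ \Pi(d\mu)$, where $\Pi$ is a probability law on such measures.

**Lemma 2.** *For fixed $\sigma$ and $\Omega$, consider the densities $U$ produced by all PRCs and mark distributions. Their uniform closure consists exactly of the convolutions of $L_\sigma$ with mixtures of autocorrelations. In particular, $U$ is continuous, has nonnegative Fourier coefficients, and satisfies*

$$
U(\xi)\le U(0)\le1+\frac1{2\sigma}. \tag{6}
$$

*Proof.* Start both oscillators at the same phase. Given the impulse times and marks, their phases just after the $n$-th impulse are independent and identically distributed. The law of their difference is thus a mixture of autocorrelations. These mixtures form a weakly compact set, and the chain sampled at impulses also converges by Doeblin's condition. Hence the stationary law of $\xi^+$ is such a mixture. Equation (3) gives the stated form of $U$. The set of functions of this form is closed, because convolution with $L_\sigma$ turns weak convergence into uniform convergence.

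Conversely, given $\Pi$, use $\mu\sim\Pi$ as the mark. Let the impulse send $\phi$ to $q_\mu(\{n\phi\})$, where $q_\mu$ is the quantile function of $\mu$ and braces denote the fractional part. The free displacement of the pair has a density, so $n$ times this displacement tends in total variation to the uniform law on the torus. The same holds for $(n\phi_1,n\phi_2)$, uniformly in the preceding post-impulse state. The law of $\xi^+$ therefore tends to the prescribed mixture as $n\to\infty$.

Finally, the Fourier coefficients $\int|\hat\mu(k)|^2\,\Pi(d\mu)/(1+4\pi^2\sigma^2k^2)$ are nonnegative and summable, and $L_\sigma\le1+1/(2\sigma)$. This proves (6). ∎

### C. Flux identity for the phase difference

An impulse changes the phase difference by

$$
\Delta_\xi(\phi,\mathbf c)=G(\phi+\xi,\mathbf c)-G(\phi,\mathbf c),
$$

evaluated at $\phi=\phi_2$. An overline will denote the average over a uniform $\phi$ and over the mark. Since $\overline{\Delta_\xi}=0$, the averaged dynamics of $\xi$ has no drift.

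For the exact dynamics we remove the drift by a change of coordinate. This is the corrector method of homogenization theory [12]. A related martingale is standard for random circle homeomorphisms [13].

**Lemma 3.** *There is a function $H(\phi)=\phi+h(\phi)$, with $h$ periodic, $h'$ Lipschitz and $|h'|\le2/3$, such that $Y=H(\phi_1)-H(\phi_2)$ is a martingale. The jump $\Gamma_\xi(\phi_2,\mathbf c)$ of $Y$ at an impulse satisfies*

$$
|\Gamma_\xi|\le2|\Delta_\xi|+2\,\overline{|\Delta_\xi|},\qquad
|\Delta_\xi|\le3|\Gamma_\xi|+2\,\overline{|\Gamma_\xi|}. \tag{7}
$$

*Proof.* Write $f=\phi+G(\phi,\mathbf c)$. By (4), the map $h\mapsto Q\,\mathbb E_{\mathbf c}[G+h(f)]$ contracts the oscillation norm on continuous periodic functions modulo constants. So there are $h$ and a constant $V$ with

$$
h+V=Q\,\mathbb E_{\mathbf c}[G+h(f)]. \tag{8}
$$

Again by (4), $\sup|h'|\le(w+\operatorname{osc}h)/\Omega$. Since $\operatorname{osc}h\le\frac12\sup|h'|$, we obtain $|h'|\le w/(\Omega-\frac12)\le2/3$.

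The operator $Q$ is the inverse of $1-\Omega\partial-\frac12\sigma^2\partial^2$. Hence $h''$ is bounded and, almost everywhere,

$$
\Omega H'+\tfrac12\sigma^2H''+\mathbb E_{\mathbf c}[H(f)-H(\phi)]=\Omega+V .
$$

By Itô's formula, both $H(\phi_i)-(\Omega+V)t$ are martingales, and so is $Y$.

Fix $\xi$ and let $d(\phi)=h(\phi+\xi)-h(\phi)$. The mean value theorem gives

$$
\Gamma_\xi=\beta\Delta_\xi+d(f)-d(\phi),\qquad \tfrac13\le\beta\le\tfrac53. \tag{9}
$$

Taking differences in (8), we find

$$
d=Q\,\mathbb E_{\mathbf c}[\beta\Delta_\xi+d(f)]=Q\big(d+\mathbb E_{\mathbf c}\Gamma_\xi\big).
$$

Apply the second inequality of (4) to the terms containing $d$, and the first to the other terms. The two expressions give $\operatorname{osc}d\le\frac{10}9\overline{|\Delta_\xi|}$ and $\operatorname{osc}d\le\frac23\overline{|\Gamma_\xi|}$. Substitution in (9) proves (7). ∎

For each integer $n$ we have $Y-n=H(\phi_1)-H(\phi_2+n)$. Therefore

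$$
\tfrac13|\xi-n|\le|Y-n|\le2|\xi-n|,\qquad \tfrac13\|\xi\|\le\|Y\|\le2\|\xi\|. \tag{10}
$$

Inside stationary averages we abbreviate the two jumps to $\Delta$ and $\Gamma$. By (7), $|\Gamma|\le4$. The continuous part of $Y$ has variance rate

$$
a=\sigma^2\big[H'(\phi_1)^2+H'(\phi_2)^2\big]\in[2\sigma^2/9,\ 6\sigma^2].
$$

For a periodic $C^2$ function $\Psi$, stationarity and Itô's formula give

$$
\big\langle\tfrac12a\Psi''(Y)+\Psi(Y+\Gamma)-\Psi(Y)-\Psi'(Y)\Gamma\big\rangle=0. \tag{11}
$$

Set $J=\langle a+\Gamma^2\rangle$ and choose $\Psi''=\chi-\int_0^1\chi$. Taylor's formula yields

$$
J\int_0^1\chi=\langle a\chi(Y)\rangle+\Big\langle2\Gamma^2\int_0^1(1-t)\,\chi(Y+t\Gamma)\,dt\Big\rangle. \tag{12}
$$

This is an equality of finite measures, so it extends from continuous to bounded Borel periodic $\chi$. It is a stationary form of the Meyer–Tanaka formula [14]. Every level of $Y$ is crossed with the same weighted intensity $J$, which we call the flux.

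To measure jumps on a scale $\rho$, define

$$
\Phi(x)=\begin{cases}x^2,&|x|\le1,\\2|x|-1,&|x|>1,\end{cases}
\qquad F(\xi,\rho)=\overline{\Phi(\Delta_\xi/\rho)}.
$$

The function $\Phi$ is even, convex and Lipschitz. It satisfies $\Phi(x)\le x^2$, $\Phi(tx)\le t^2\Phi(x)$ for $t\ge1$, and $\Phi(x+x')\le2\Phi(x)+2\Phi(x')$. The function $F$ is nonincreasing in $\rho$. In $\xi$ it is even, periodic and continuous, the last because translation is continuous in $L^1$. Telescoping $\Delta_{\xi_1+\dots+\xi_n}$ and using convexity, we also obtain

$$
F(\xi_1+\dots+\xi_n,\ n\rho)\le\max_jF(\xi_j,\rho). \tag{13}
$$

**Lemma 4.** *For $0<\rho\le1/2$,*

$$
U(0)\le\frac{9J}{\sigma^2},\qquad \int_{-\rho}^{\rho}F(\xi,\rho)\,U(\xi)\,d\xi\le\frac{CJ}{\rho}. \tag{14}
$$

*Proof.* In (12), let $\chi$ be the indicator of $\{\|x\|\le2r\}$. By (10), $4rJ\ge\frac29\sigma^2\,\mathbb P(\|\xi\|\le r)$. Letting $r\to0$ gives the first inequality.

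Next let $\chi$ be the indicator of $\{\|x\|\le3\rho\}$. If $\|\xi\|\le\rho$, then $\chi(Y+t\Gamma)=1$ for $0\le t\le\min(1,\rho/|\Gamma|)$. Integrating over these $t$ gives

$$
6\rho J\ge\rho^2\big\langle\Phi(\Gamma/\rho);\ \|\xi\|\le\rho\big\rangle .
$$

Now use Lemma 1(b), together with $F(\xi,\rho)\le C\,\overline{\Phi(\Gamma_\xi/\rho)}$, which follows from (7) and Jensen's inequality. ∎

### D. Flux carried by large excursions

In this subsection and the next, $w<1$ and $p=\mathbb P(\|\xi\|\ge g/100)$. The rate at which large separations can change is measured by

$$
\kappa=\sup_{|u|\le g}F(u,g)\le4s^2/g^2. \tag{15}
$$

Dividing $\xi\in[-\frac12,\frac12]$ into $\lceil|\xi|/g\rceil$ equal steps and applying (13), we get

$$
F(\xi,\|\xi\|)\le C\kappa\qquad\text{if }\|\xi\|\ge g/48. \tag{16}
$$

**Lemma 5.** *There are absolute constants $\delta_1,\delta_2\in(0,1/8]$ such that, if $\sigma\le\delta_1g^2$ and $p\le\delta_2g$, then*

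$$
J\le C\min(1,\kappa)\,p .
$$

*Proof. Step 1: the bound $J\le Cp$.* Let $\ell=g/6$. Suppose that $Y$ and $Y+\Gamma$ are at distance less than $\ell$ from integers $n$ and $n'$. By (10), $|\xi-n|<g/2$ and $|\xi+\Delta-n'|<g/2$. Thus $|n-n'|<g+w=1$, so $n=n'$ and the whole jump lies in $(n-\ell,n+\ell)$.

Define

$$
\mathcal D=\{\|Y\|\ge\ell/2\}\subset\{\|\xi\|\ge g/24\},\qquad
q=\mathbb P\big(\|Y\|<\ell/2,\ \|Y+\Gamma\|\ge\ell\big).
$$

With $\chi$ the indicator of $\{\|x\|\ge\ell\}$, Eq. (12) gives

$$
\tfrac23J\le6\sigma^2p+\langle\Gamma^2;\mathcal D\rangle+16q. \tag{17}
$$

For small $\delta_1$, the event $|y|\le g/100$ has probability at least $1/2$. By (3),

$$
\mathbb P(\|\xi^+\|\ge g/48)\le2p. \tag{18}
$$

Hence $q\le\mathbb P(\|\xi^+\|\ge g/12)\le2p$, and (17) gives $J\le Cp$.

*Step 2: balancing entries and exits.* Choose a smooth periodic $\Psi$ with values in $[0,1]$ that equals 0 for $\|x\|\le\ell/2$ and 1 for $\|x\|\ge\ell$, with $|\Psi'|\le C/\ell$ and $|\Psi''|\le C/\ell^2$. Outside $\mathcal D$, the integrand of (11) is $\Psi(Y+\Gamma)$, which contributes at least $q$. On $\mathcal D$,

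$$
|\Psi(Y+\Gamma)-\Psi(Y)-\Psi'(Y)\Gamma|\le C\,\Phi(\Gamma/\|Y\|).
$$

For $\|Y\|\le2\ell$ this follows from the derivative bounds. For $\|Y\|>2\ell$, the left side is at most one and vanishes unless $|\Gamma|\ge\|Y\|/2$.

Equation (11) therefore bounds $q$ by $C\sigma^2p/g^2+C\langle\Phi(\Gamma/\|Y\|);\mathcal D\rangle$. Also $\Gamma^2\le C\Phi(\Gamma/\|Y\|)$, because $|\Gamma|\le4$. Inserting these bounds in (17) and using (7), (10) and (16), we obtain

$$
J\le\frac{C\sigma^2p}{g^2}+C\kappa p+CI,\qquad
I=\big\langle\Phi(\Delta/\|\xi\|);\ \|\xi\|\ge g/24\big\rangle. \tag{19}
$$

*Step 3: estimating $I$.* We use the representation (3). The event $|y|>g/48$ contributes at most

$$
\frac{48}{g}\,e^{-g/(48\sigma)}\le\frac{C\sigma^5}{g^6}\le C\delta_1^3\sigma^2 .
$$

On the remaining part of the event in $I$, we have $g/48\le\|\xi^+\|\le\frac32\|\xi\|$. Put $\phi'=\phi_2+\xi^+=\phi_1-y$. Then

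$$
\Phi\Big(\frac{\Delta}{\|\xi\|}\Big)\le
C\,\Phi\Big(\frac{\Delta_{\xi^+}(\phi_2,\mathbf c)}{\|\xi^+\|}\Big)
+C\,\Phi\Big(\frac{G(\phi_1,\mathbf c)-G(\phi',\mathbf c)}{g}\Big). \tag{20}
$$

To treat the last term, define

$$
B(\phi)=\frac1g\int_{-g}^g\mathbb E_{\mathbf c}\,\Phi\big(\Delta_u(\phi,\mathbf c)/g\big)\,du,
\qquad\text{so that}\quad\int_0^1B\le2\kappa .
$$

There is an interval of length $g$ all of whose points $z$ lie within $g$ of both $\phi_1$ and $\phi'$. Insert $G(z,\mathbf c)$ in the last term of (20) and average over $z$ and $\mathbf c$. The result is at most $C[B(\phi_1)+B(\phi')]$.

Given the post-impulse state, each of $\phi_1,\phi_2,\phi'$ has density at most $3/2$ modulo 1. Thus (16) and (18) give

$$
I\le C\kappa\,\mathbb P(\|\xi^+\|\ge g/48)+C\delta_1^3\sigma^2\le C\kappa p+C\delta_1^3\sigma^2 .
$$

Since $p\le1/2$, Eq. (6) implies $U(0)\ge25/g$, and (14) implies $J\ge2\sigma^2/g$. Equation (19) now becomes

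$$
J\le C\kappa p+C(\delta_2+\delta_1^3)J .
$$

For small enough $\delta_1$ and $\delta_2$, the last term can be absorbed into the left side. ∎

### E. From small separations to large ones

A pair could keep the flux small by staying at separations that the impulses hardly change. For an irregular PRC these separations need not form an interval. We show that a set of them with enough measure still forces large separations to change slowly.

We use the Raikov–Kneser inequality [15]: nonempty compact subsets $A,A'$ of a circle with normalized Lebesgue measure $\lambda$ satisfy

$$
\lambda(A+A')\ge\min\{1,\lambda(A)+\lambda(A')\}.
$$

**Lemma 6.** *Let $0<\rho\le g/2$. Let $A\subset\{\rho/2\le|\xi|\le\rho\}$ be compact, with $A=-A$ and Lebesgue measure $|A|>0$. Then*

$$
\kappa\le C\Big(1+\frac{\rho^2}{g|A|}\Big)^2\max_{\xi\in A}F(\xi,\rho).
$$

*Proof.* Choose $\alpha\in A\cap[\rho/2,\rho]$. The interval $[-\rho,\rho]$ is covered by four periods of length $\alpha$, so the image of $A$ in $\mathbb R/\alpha\mathbb Z$ has normalized measure at least $|A|/(4\rho)$. Let $m=\lceil4\rho/|A|\rceil\le5\rho/|A|$. The $m$-fold sumset of this image is compact and has full measure. It is therefore the whole circle.

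Every $u$ with $|u|\le g$ can thus be written as $\xi_1+\dots+\xi_m+j\alpha$, with $\xi_i\in A$ and an integer $j$ satisfying $|j|\le2g/\rho+2m$. Since $\pm\alpha\in A$, this expresses $u$ as a sum of $n$ elements of $A$, where

$$
n\rho\le tg,\qquad t=2+\frac{15\rho^2}{g|A|}.
$$

By (13), $F(u,g)\le t^2F(u,tg)\le t^2F(u,n\rho)\le t^2\max_AF(\cdot,\rho)$. ∎

*Proof of Theorem 2.* If $p>\delta_2g$, then $p/\eta\ge\delta_2$ and (2) is immediate. Otherwise Lemma 5 applies, and $\kappa>0$ because $J>0$. By (15), $\min(1,\kappa)\le4\sigma^2/\eta^2$. Equations (6) and (14) then give

$$
U(\xi)\le U(0)\le Cp/\eta^2. \tag{21}
$$

Fix $\rho\le g/2$, and suppose that the shell $\{\rho/2\le|\xi|\le\rho\}$ has stationary probability $P_\rho>0$. By (14) and Markov's inequality, for a suitable $C$ the compact symmetric set

$$
A=\{\xi:\ \rho/2\le|\xi|\le\rho,\ \ F(\xi,\rho)\le CJ/(\rho P_\rho)\}
$$

has probability at least $P_\rho/2$. Hence (21) gives

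$$
P_\rho\le Cp\,|A|/\eta^2. \tag{22}
$$

On the other hand, apply Lemma 6, substitute $J\le C\kappa p$, and cancel $\kappa$. This gives

$$
P_\rho\le\frac{Cp}{\rho}\Big(1+\frac{\rho^2}{g|A|}\Big)^2. \tag{23}
$$

If $|A|\ge\rho^2/g$, then $P_\rho\le Cp/\rho$. Otherwise, multiplying (23) by the square of (22) gives $P_\rho^3\le Cp^3\rho^3/(g^2\eta^4)$. In both cases,

$$
P_\rho\le Cp\Big(\frac1\rho+\frac{\rho}{(g^2\eta^4)^{1/3}}\Big).
$$

Sum over the values $\rho=R,R/2,R/4,\dots$ that are at least $\eta$. The rest of $\{\|\xi\|\le R\}$ lies in $\{\|\xi\|\le\eta\}$, which has probability at most $Cp/\eta$ by (21). This proves (2). ∎

### F. Lower bound on the synchronization error

*Proof of Theorem 1(a).* For every $w\le1$, the density bound (6) gives

$$
\mathcal E\ge C^{-1}\min(1,\sigma^2). \tag{24}
$$

Suppose first that $\sigma>\delta_1g^2$. If $w>1/2$, then $\sigma g^2/w\le C\sigma^2$. If $w\le1/2$, then $\sigma>\delta_1/4$. In either case (24) proves all the assertions.

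Now let $\sigma\le\delta_1g^2$, and take $R=(g^2\eta)^{1/3}\le g/2$ in Theorem 2. If $\mathbb P(\|\xi\|\le R)\ge1/2$, then $p\ge\eta/C$, and we use $\mathcal E\ge(g/100)^2p$. Otherwise $\mathcal E\ge R^2/2\ge R^3/2$. Both alternatives give

$$
\mathcal E\ge g^2\eta/C .
$$

For $w>1/2$ we use $\eta\ge\sigma$. For $w\le1/2$ we use $g\ge1/2$, $\eta\ge C^{-1}\min(1,\sigma/s)$ and $s\le w/2$. Together with (24), these prove part (a). ∎

## III. RESPONSE CURVES THAT ATTAIN THE BOUND

We prove Theorem 1(b) with the two shapes that Hata et al. [7] found for the Lyapunov exponent.

**The sinusoid.** Let $G(\phi)=b\sin2\pi\phi$ with $b=w/(48\pi)$. We claim that

$$
\mathcal E\le C\sigma/w. \tag{25}
$$

We may assume that $r=\sigma/w\le1/2$. Since $|\Delta_\xi|\le2\pi b\|\xi\|$, Eqs. (7) and (10) give $|\Gamma|\le w\|Y\|/2$.

In (12), let $\chi$ be the indicator of $\{\|x\|\le r\}$. The jump term vanishes unless $\|Y\|\le2r$, and there $\Gamma^2\le w^2r^2=\sigma^2$. Thus $2rJ\le7\sigma^2$, so $J\le C\sigma w$. In the other direction, $\overline{\Delta_\xi^2}=2b^2\sin^2\pi\xi$. Lemma 1(b) and (7) therefore give $J\ge\langle\Gamma^2\rangle\ge w^2\mathcal E/C$, which proves (25).

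Since $\mathcal E\le1/4$ always, this establishes Theorem 1(b) when $w\le7/8$. The theorem is also immediate when $\sigma\ge1/2$.

**The smoothed sawtooth.** Let $w>7/8$ and $\sigma<1/2$. Obtain $G$ by convolving $-w\{\phi\}$ with a smooth even probability density supported in $[-\sigma^2,\sigma^2]$. Then $G$ has amplitude at most $w$, satisfies $1+G'\ge0$, and equals $-w\phi$ on $[\sigma^2,1-\sigma^2]$.

By Lemma 1(a), both phases lie in this interval modulo 1, except with probability at most $6\sigma^2$. When they do, the difference after an impulse is $g(\{\phi_1\}-\{\phi_2\})$ modulo 1. Its size is $g\|\xi\|$ unless the shorter arc between the phases contains 0. In that case $\|\phi_2\|\le\|\xi\|$ and the size is at most $g$. Writing $m_j=\langle\|\xi^+\|^j\rangle$ and $P_0=\mathbb P(\|\phi_2\|\le\|\xi\|)$, we obtain

$$
m_j\le g^j\langle\|\xi\|^j\rangle+g^jP_0+6\sigma^2,\qquad j=1,2. \tag{26}
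$$

To estimate $P_0$, put $\psi=\phi_2^++X$, with $X$ as in (5). The event $\|\phi_2\|\le\|\xi\|$ implies that $\|\psi\|\le2\|\xi^+\|$ or $\|\psi\|\le3|y|$. Lemma 1(a), with noise amplitude $\sigma/\sqrt2$, bounds the density of $\psi$ given the post-impulse state by $3/2$. The first alternative thus has probability at most $6m_1$.

Because $\tau$ is memoryless, the same density bound holds given $\tau\ge n$. Also $y=\sigma\sqrt{2\tau}\,\zeta$, where $\zeta$ is standard normal and independent of $(\tau,\psi)$. The second alternative therefore has probability at most

$$
\sum_{n\ge0}\mathbb P\big(\tau\ge n,\ \|\psi\|\le3\sigma\sqrt{2(n+1)}\,|\zeta|\big)
\le C\sigma\sum_{n\ge0}e^{-n}\sqrt{n+1}.
$$

Hence $P_0\le6m_1+C\sigma$.

Since $\langle\|\xi\|\rangle\le m_1+\sigma$, Eq. (26) gives $m_1\le7gm_1+C\sigma$. As $g<1/8$, both $m_1$ and $P_0$ are at most $C\sigma$. Finally, (3) and (26) give

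$$
\mathcal E\le2m_2+4\sigma^2\le2g^2\mathcal E+Cg^2\sigma+C\sigma^2 .
$$

Thus $\mathcal E\le C(\sigma^2+g^2\sigma)$, which completes the proof of Theorem 1. ∎

**The averaged equation.** Both theorems also hold for the averaged Frobenius-Perron equation of [4], with the noise variance kept proportional to the interval. Replace $G(\phi,\mathbf c)$ by $G(\phi+\theta,\mathbf c)$, where $\theta$ is an additional mark, uniform on the circle. This preserves $w$ and $s$, and it makes $\xi$ exactly the Markov chain with the averaged transition probability. The lower bounds and the sinusoid estimate apply unchanged. For the sawtooth, $P_0$ is replaced by $\mathbb P(\|\phi_2+\theta\|\le\|\xi\|)=2\langle\|\xi\|\rangle$, which obeys the same estimate.

## IV. COMPARISON WITH GAUSSIAN DRIVE AND COUPLED OSCILLATORS

For weak Gaussian drive, the averaged density is proportional to $1/(2\sigma^2+\overline{\Delta_\xi^2})$ in our notation [5]. A sinusoidal response then has an inverse-square tail and an error linear in $\sigma$. Theorem 1 shows that, for $\Omega\ge2$, finite impulses of any fixed amplitude $w<1$ cannot improve this order.

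This restricts the range of slopes noted in [4]. Suppose that PRCs of amplitude at most $w<1$, possibly depending on $\sigma$, gave

$$
U(\xi)\le K\sigma^{\gamma-1}\|\xi\|^{-\gamma}
$$

for all $\xi\ne0$ and all small $\sigma$, with fixed $K$ and $\gamma>2$. Integration would give $\mathcal E=o(\sigma)$, contrary to Theorem 1. A peak of width $\sigma$ therefore cannot have a tail steeper than $-2$ that extends over the whole circle.

Mutual coupling is subject to no such limit. The equation $d\xi=-w\sin(2\pi\xi)\,dt+\sqrt2\,\sigma\,dW$ has a stationary density proportional to $\exp[w\cos(2\pi\xi)/(2\pi\sigma^2)]$, so $\mathcal E\le C\sigma^2/w$. An arbitrarily weak fixed attraction already makes the error quadratic in $\sigma$. Common impulses with $\Omega\ge2$ can achieve $\mathcal E=O(\sigma^2)$ as $\sigma\to0$ exactly when the permitted amplitude satisfies $1-w=O(\sqrt\sigma)$.

Arai and Nakao [4] remarked that very strong impulses may produce a local minimum of $U$ at $\xi=0$. For identical oscillators in the phase model, Lemma 2 excludes this. Since $U(0)$ is the global maximum, a local minimum would make $U$ constant near zero. In the sum $U(0)-U(\xi)=\sum_k\hat U(k)(1-\cos2\pi k\xi)$ every term is nonnegative, so vanishing at one irrational $\xi$ forces $U\equiv1$.

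## V. SUMMARY

We have found the order of the smallest stationary mean-square phase difference of identical phase oscillators with additive white noise and common Poisson impulses, when the mean impulse interval is at least two periods. Over all PRCs of amplitude at most $w\le1$, it is $\min\{1,\sigma^2+\sigma(1-w)^2/w\}$. Jumps, folds, random marks and tuning to the noise level gain at most a constant factor over a sinusoid or a smoothed sawtooth.

The constants have not been optimized, and the proof does not cover $\Omega<2$ or corrections to the phase reduction. The least probability of a large excursion also remains undetermined. For fixed $w<1$ and small $\sigma$, Theorem 2 gives $p\gtrsim\sigma$ when the median separation is $O(\sigma^{1/3})$, and the sinusoid attains this order. Without that condition, taking $R=g/100$ gives only $p\gtrsim\sigma^{4/3}$. We do not know whether the exponent $4/3$ can be replaced by 1.
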